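# Fading Margin of Self-Synchronizing Sensor Networks in the Presence of Propagation Delays and Noncommuting Information Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scutari, Barbarossa and Pescosolido proposed a network of coupled integrators, each weighted by its own Fisher information matrix, that agrees on a vector estimate for every coupling gain $K$ and all constant delays. We ask how much the channel coefficients may fluctuate in time before this scheme diverges, and we call the worst-case relative tolerance its *fading margin*. We consider a fixed strongly connected network with constant delays, not all zero. If the information matrices commute, any fading of depth less than one is tolerated. If they do not, the margin vanishes as $K$ grows, at a speed set by the arithmetic of the delays. Up to constant factors, it lies between the first and last successive minima of a lattice of covolume $1/K$, whose dimension $m$ is the number of rationally independent cycle delays. The margin thus has exact order $1/K$ for commensurate delays. For bidirectional links with delays proportional to distance, it is $K^{-1/m+o(1)}$ for almost every sensor placement, where $m$ equals the number of linked pairs. The divergence is caused by a sinusoidal gain ripple at one receiver, aided in a degenerate case by a constant offset at a second one. Finally, we show that, for large $K$, the convergence rate without fading has the order of the square of the first minimum.

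## 1 Introduction and Motivations

A sensor network can estimate a parameter without a fusion center by letting its nodes synchronize. In the scheme of [1], each node integrates its local estimate together with the differences between the delayed states it receives and its own state. The state derivatives converge to a known function of the measurements, with no restriction on the coupling gain or on the delays. For a vector parameter, each node multiplies the received differences by the inverse of its Fisher information matrix. The scheme was extended to multipath channels in [2]. The channels of [1] are constant, and the vector case is treated there by analogy with the scalar one. Since radio channels fluctuate, it is natural to ask how far this analogy goes.

For *scalar* states, consensus is known to survive time-varying weights and bounded transmission delays under mild connectivity conditions [3]–[5]. These results rest on a maximum principle, which matrix weights destroy. Time-invariant dynamic perturbations of the links were recently analyzed in [6]. Without delays and inputs, the vector scheme is equivalent to matrix-scaled consensus, studied on undirected networks in [7, 8]. None of these works quantifies the fluctuations that the delayed vector scheme can tolerate.

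Two other lines of work are close to ours. Periodic couplings can excite parametric resonance in networks of *second-order* agents [9, 10], at frequencies determined by the Laplacian spectrum. The instability found here is also parametric, of the classical combination type [11]. Our nodes are of first order, however, and their weakly damped oscillations are created by the delays.

The second line concerns time-invariant delay systems. Only the delay sums along cycles affect their dynamics [12], and the spectrum produced by a single large delay is described in [13]. The role of rational independence of the delays was studied in [14]. In renewal theory, Boyer [15, Prop. 2.18] characterized polynomially thin zero-free regions through a Diophantine condition. His result is the closest antecedent of our estimate of the convergence rate. We know of no earlier work relating the arithmetic of the delays to the order of a stability margin against time-varying gains.

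For strongly connected networks with at least one positive delay, our contributions are the following: i) We prove that the fading margin stays bounded away from zero at high gain if and only if the information matrices commute; ii) When they do not, we bound the margin on both sides by successive minima of an explicit lattice; iii) We deduce its exact order for commensurate and badly approximable delays, and its exact exponent for almost every sensor placement when delays are proportional to distance; iv) We determine the order of the high-gain convergence rate without fading, a quantity left to numerical evaluation in [1].

Section 2 introduces the model and the lattice. Section 3 states and discusses the results, Section 4 works out two examples, and Section 5 lists what remains open. The proofs are collected in the appendices.

## 2 Self-Synchronization Over Fading Channels

### 2.1 The Interaction Model

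Consider $N\ge2$ nodes with states $x_i(t)\in\mathbb R^L$, evolving as
$$\dot x_i(t)=g_i+KQ_i^{-1}\sum_{j\in\mathcal N_i}a_{ij}\big(1+\xi_{ij}(t)\big)\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad t>0. \tag{1}$$
Here $\mathcal N_i$ is the set of other nodes heard by node $i$. The link from $j$ to $i$ has nominal amplitude $a_{ij}>0$, delay $\tau_{ij}$ and relative fluctuation $\xi_{ij}(t)$. For $\xi\equiv0$, this is the vector system of [1]. We assume throughout that:

**a1)** The digraph is strongly connected (SC), and the matrices $Q_i$ are symmetric and positive definite;

**a2)** The link delays are constant and nonnegative, and $\tau\triangleq\max\tau_{ij}>0$;

**a3)** The initial functions are continuous on $[-\tau,0]$, and the $\xi_{ij}$ are piecewise continuous.

Let $\gamma$ be a positive left null vector of the nominal Laplacian, and set
$$w_{ij}=\gamma_ia_{ij},\qquad M_i=\gamma_iQ_i,\qquad \bar M=\sum_iM_i,\qquad\bar\tau=\sum_{i,j}w_{ij}\tau_{ij}>0,$$
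with $w_{ij}=0$ where there is no link. These weights are balanced, i.e., $\sum_jw_{ij}=\sum_jw_{ji}$. Without fading, the common limit of the state derivatives is [1, Th. 2]
$$v^\star=(\bar M+K\bar\tau I)^{-1}\sum_iM_ig_i. \tag{2}$$

In maximum likelihood estimation, node $i$ observes the parameter through a full column rank matrix $A_i$, in Gaussian noise of covariance $\Sigma_i$. Then $g_i$ is the local estimate and $Q_i=A_i^T\Sigma_i^{-1}A_i$. The $Q_i$ commute only when the error ellipsoids of all sensors share their principal axes, so noncommutativity is the typical situation.

### 2.2 The Fading Margin

**Definition 1.** The *depth* of a fading pattern $\xi$ is $\sup_{i,j,t}|\xi_{ij}(t)|$. The network *tolerates* depth $\varepsilon$ if $\dot x$ is bounded on $(0,\infty)$ for every pattern of depth at most $\varepsilon$, every $g=\{g_i\}$ and every initial function. The *fading margin* $\varepsilon^\star(K)$ is the supremum of the tolerated depths in $[0,1)$.

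We denote by $\kappa(K)$ the *convergence rate* without fading, namely the infimum of $-\operatorname{Re}s$ over the nonzero characteristic roots $s$ of (1) with $\xi\equiv0$.

By a rescaling of time, the margin depends on the gain and the delays only through the products $K\tau_{ij}$. Large $K$ therefore describes a network whose nodes react quickly compared with the propagation time.

The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They may depend on the nominal network $\{a_{ij},\tau_{ij},Q_i\}$, but not on $K$, $g$ or $\xi$. The symbols $O(\cdot)$ and $\asymp$ follow the same convention.

### 2.3 The Delay Lattice

Let $\tau(\mathcal C)$ be the total delay along a simple directed cycle $\mathcal C$. These numbers generate a free subgroup of $\mathbb R$ of some rank $m\ge1$. Fix a basis $\ell_1,\dots,\ell_m$ of this group, with $\ell_1>0$, and put $\alpha_l=\ell_l/\ell_1$. The *delay lattice* is
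$$\Gamma_K=\Big\{\Big(\frac{q_1}{K},\ q_1\alpha_2-q_2,\ \dots,\ q_1\alpha_m-q_m\Big):q\in\mathbb Z^m\Big\}.$$
It has covolume $1/K$. Its $l$-th *successive minimum* $\rho_l=\rho_l(K)$ is the least $\rho$ such that $[-\rho,\rho]^m$ contains $l$ linearly independent lattice vectors. A short lattice vector corresponds to a frequency $2\pi q_1/\ell_1$ that is small compared with $K$ and returns almost in phase around every cycle.

## 3 Necessary and Sufficient Conditions for Robustness to Fading

**Theorem 1.** *Given system (1), assume a1)–a3).*

1. *If the matrices $Q_i$ commute pairwise, then $\varepsilon^\star(K)=1$ for every $K>0$.*
2. *Otherwise, for all sufficiently large $K$,*
$$c\,\rho_1(K)\le\varepsilon^\star(K)\le C\rho_m(K), \tag{3}$$
*and $\varepsilon^\star(K)\to0$ as $K\to\infty$.*

The first statement follows from the scalar theory and is included for comparison. The second follows from the next theorem, which describes what happens on either side of (3).

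**Theorem 2.** *Assume a1)–a3) and $K\ge2$.*

1. *For every pattern of depth $\varepsilon\le c\rho_1$, the state derivatives are bounded. The derivatives of two solutions with different initial functions approach each other exponentially, and*
$$\limsup_{t\to\infty}|x_i(t)/t-v^\star|\le C\varepsilon|g|/K,\qquad i=1,\dots,N. \tag{4}$$
2. *Suppose that the $Q_i$ do not all commute and that $C\rho_m\le\varepsilon\le c$. Then, for some pattern of depth at most $\varepsilon$, system (1) with $g=0$ has a solution satisfying*
$$\limsup_{t\to\infty}t^{-1}\log|\dot x(t)|\ge c\varepsilon^2.$$
*The pattern is a common sinusoid, of frequency $\Omega\asymp K\varepsilon$, on the links entering one node $p$, and a common constant on the links entering at most one other node. If some $Q_p$ does not commute with $\bar M$, the pattern $\xi_{pj}(t)=\varepsilon\cos\Omega t$ at that node alone suffices.*

**Proof.** Both theorems are proved in Appendix C. ∎

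The same lattice governs the system without fading. The next result holds whether or not the matrices commute, and so it covers the scalar scheme.

**Theorem 3.** *Under a1)–a2), $\kappa(K)\asymp\rho_1(K)^2$ for all sufficiently large $K$. In particular, $\kappa(K)\le CK^{-2/m}$.*

**Proof.** The proof is in Appendix D. ∎

For $m\ge2$, the vector $(\alpha_2,\dots,\alpha_m)$ is called *badly approximable* if $\max_l\operatorname{dist}(q\alpha_l,\mathbb Z)\ge cq^{-1/(m-1)}$ for all integers $q\ge1$.

**Corollary 1.** *Assume a1)–a3), and suppose that the $Q_i$ do not all commute. As $K\to\infty$:*

1. *If $m=1$, or if $(\alpha_2,\dots,\alpha_m)$ is badly approximable, then $\varepsilon^\star\asymp K^{-1/m}$ and $\kappa\asymp K^{-2/m}$.*
2. *If the $\alpha_l$ are algebraic, then*
$$\varepsilon^\star(K)=K^{-1/m+o(1)},\qquad\kappa(K)=K^{-2/m+o(1)}. \tag{5}$$
3. *Fix the digraph, and let the delays be a fixed multiple of the distances $d_{ij}$ between sensors in $\mathbb R^2$ or $\mathbb R^3$. Then (5) holds for Lebesgue almost every placement. If all links are bidirectional, $m$ is almost everywhere the number of linked pairs of nodes.*

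*The statements on $\kappa$ also hold for commuting matrices.*

**Proof.** The proof is in Appendix E. ∎

### 3.1 Impact of noncommutativity on stability

We first describe the mechanism informally. At high gain, a signal circulates many times around the network before it dies out. Its component along each eigenvector of $\bar M$ suffers an extra lag of order $1/K$, proportional to the eigenvalue. Each resonance of the network therefore splits into nearby frequencies, one per eigenvalue.

A ripple at the sum of two such frequencies couples the two modes through an off-diagonal block of $M_p$, and both modes grow. The splitting keeps all other harmonics out of resonance. If the matrices commute, these off-diagonal blocks vanish.

### 3.2 Effect of network geometry on the margin

At frequency $\omega$, a ripple of depth $\varepsilon$ supplies growth of order $\varepsilon\omega/K$. The loss is of order $(\omega/K)^2$ plus the squared phase mismatch around the cycles. Independent delays push the first well-matched frequency upwards, where the loss is larger, and so they protect the network. In all the cases of Corollary 1, the margin is the square root of the convergence rate, up to a factor $K^{o(1)}$.

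Fluctuations of the time offset of one node can have the same effect as fading.

**Corollary 2.** *Assume a1)–a2). Suppose that $Q_p$ does not commute with $\bar M$, and that the links entering or leaving node $p$ have positive delays. For all large $K$, these delays can be replaced by smooth periodic functions satisfying*
$$|\tau_{ij}(t)-\tau_{ij}|\le C/K,\qquad|\dot\tau_{ij}(t)|\le C\rho_m(K),$$
*so that system (1) with $\xi\equiv0$ and $g=0$ has an exponentially growing solution.*

**Proof.** The proof is in Appendix E. ∎

### 3.3 How to restore the full margin

Following [17], the nodes can exchange sufficient statistics. They run (1) with identity weights on the entries of $Q_ig_i$ and of $Q_i$. By (2), the two limits without fading are the same scalar multiple of $\sum_iM_ig_i$ and of $\bar M$, so each node recovers $\bar M^{-1}\sum_iM_ig_i$. This version has margin one by Theorem 1. The price is $L(L+3)/2$ transmitted signals per node instead of $L$.

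## 4 Analytical Examples

**Example 1: Different exponents for different geometries.** Take four sensors with noncommuting information matrices, bidirectional links, and delays equal to distances. Corollary 1 gives the following orders. In the second row the cycle delays generate $2\mathbb Z+\sqrt2\,\mathbb Z$, and quadratic irrationals are badly approximable.

| Configuration | $m$ | $\varepsilon^\star(K)$ | $\kappa(K)$ |
|---|---|---|---|
| Unit square, four sides | 1 | $\asymp K^{-1}$ | $\asymp K^{-2}$ |
| Unit square, four sides and one diagonal | 2 | $\asymp K^{-1/2}$ | $\asymp K^{-1}$ |
| Same five pairs, almost every placement | 5 | $K^{-1/5+o(1)}$ | $K^{-2/5+o(1)}$ |

**Example 2: Two sensors.** Let $a_{12}=a_{21}=1$, $\tau_{12}=\tau_{21}=1/2$, and
$$Q_1=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad Q_2=\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$
With $\gamma=(1,1)$ we have $\bar M=\operatorname{diag}(6,2)$ and $\bar\tau=1$. Appendix C.2 applies with $\omega'=2\pi$, $n=1$, $\beta=4$, $z_0=1$ and an arbitrarily small disc $\mathcal D$. It shows that the single fluctuation
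$$\xi_{12}(t)=\varepsilon\cos\big(4\pi(1-4/K)t\big)$$
produces a solution with growth exponent $(\pi+o(1))\,\varepsilon/K$, as $\varepsilon\to0$ and $K\varepsilon\to\infty$.

Both the delay and the noncommutativity are needed. Without the off-diagonal entries, the margin is one by Theorem 1. Without the delay it is also one, because $x_1-x_2$ then obeys a linear equation with a uniformly negative definite symmetric matrix.

## 5 Concluding remarks

The scalar and vector versions of the self-synchronization scheme behave alike over constant channels, but not over fluctuating ones. With delays and noncommuting information matrices, any prescribed fading depth can destabilize the vector scheme once the gain is large enough. The arithmetic of the cycle delays controls how large that gain must be.

Three limitations should be kept in mind. First, $\rho_1$ and $\rho_m$ can have different exponents when the delay ratios are exceptionally well approximated by rationals. For such delays we have determined the order of $\kappa$, but not that of $\varepsilon^\star$. Second, the margin is a worst-case quantity. Our destabilizing pattern is tuned and nonreciprocal, and we make no instability claim for random or reciprocal fading. Third, we have not tracked the dependence of the constants on the network.

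## Appendix A. Cycle Delays

Define the phase mismatch
$$\delta(\omega)=\max_{\mathcal C}\operatorname{dist}\big(\omega\tau(\mathcal C),2\pi\mathbb Z\big).$$
The cycle delays and the $\ell_l$ are integer combinations of each other. Hence $\delta(\omega)\asymp\max_l\operatorname{dist}(\omega\ell_l/2\pi,\mathbb Z)$.

**Lemma 1.** *Let $K\ge2$.*

*i) We have $1/(m!\,K)\le\rho_1\cdots\rho_m\le1/K$, and $\rho_m\to0$ as $K\to\infty$.*

*ii) For fixed $\omega_0>0$, we have $\delta(\omega)+|\omega|/K\ge c\rho_1$ whenever $|\omega|\ge\omega_0$. Some $\omega\ge2\pi/\ell_1$ satisfies $\delta(\omega)+\omega/K\le C\rho_1$.*

*iii) If $h_0\ge C\rho_m$, some $\omega\ge2\pi/\ell_1$ satisfies $\delta(\omega)\le h_0\le\omega/K\le2h_0$.*

**Proof.** i) The inequalities are Minkowski's second theorem [18]. For $m=1$, they give the limit. For $m\ge2$ and any $\eta>0$, Dirichlet's theorem provides vectors $q\in\mathbb Z^m$ with arbitrarily large $q_1$ and $|q_1\alpha_l-q_l|\le\eta$ for all $l$. These vectors span $\mathbb R^m$. Otherwise they would all be orthogonal to an integer vector $b\ne0$, and dividing by $q_1\to\infty$ would give $\sum_lb_l\ell_l=0$. Fixing $m$ independent ones shows that $\limsup_K\rho_m\le\eta$.

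ii) Let $q_l$ be an integer nearest to $\omega\ell_l/2\pi$. If $q_1=0$, then $\delta(\omega)\ge c\omega_0$, which suffices because $\rho_1\le K^{-1/m}<1$. If $q_1\ne0$, the corresponding lattice vector is nonzero and has norm at most $C(\delta(\omega)+|\omega|/K)$.

Conversely, a lattice vector with $q_1\ge1$ gives a frequency $\omega=2\pi q_1/\ell_1$ with $\delta(\omega)\le C\max_l|q_1\alpha_l-q_l|$. A shortest vector has $q_1\ne0$, since $\rho_1<1$, and we may change its sign.

iii) Every point of $\mathbb R^m$ is within $m\rho_m/2$ of $\Gamma_K$ in the maximum norm. Apply this to $(3h_0\ell_1/4\pi,0,\dots,0)$. The resulting frequency satisfies $\omega/K=3h_0/2+O(\rho_m)$ and $\delta(\omega)=O(\rho_m)$. ∎

The next lemma is a phase version of the time-shift reduction of [12].

**Lemma 2.** *For every real $\omega$ there are real numbers $\theta_i$ and $\varphi_{ij}$ such that, on every link, $|\varphi_{ij}|\le C\delta(\omega)$ and*
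$$\varphi_{ij}\equiv\omega\tau_{ij}+\theta_i-\theta_j\pmod{2\pi}. \tag{6}$$

**Proof.** Let $b_i$ and $b_i'$ be the delays of fixed paths from $i$ to node 1 and from node 1 to $i$. Then
$$\tau_{ij}+b_i-b_j=(b'_j+\tau_{ij}+b_i)-(b'_j+b_j).$$
Each bracket is the delay of a closed walk with fewer than $2N$ links, hence a sum of at most $N$ cycle delays. Take $\theta_i=\omega b_i$. ∎

## Appendix B. Preliminary Results on the Characteristic Matrix

Write $u_{ij}(t)=x_j(t-\tau_{ij})-x_i(t)$ for the link differences. Multiplying (1) by $M_i/K$ gives
$$K^{-1}M_i\dot x_i-\sum_jw_{ij}u_{ij}=f_i, \tag{7}$$
with $f_i=K^{-1}M_ig_i+\sum_jw_{ij}\xi_{ij}u_{ij}$. For complex $\mu$ and $\zeta=\{\zeta_{ij}\}$, define
$$(\mathcal T[\mu,\zeta]x)_i=\mu M_ix_i-\sum_jw_{ij}\big(e^{-\zeta_{ij}}x_j-x_i\big).$$
The characteristic matrix is $T(s)=\mathcal T[s/K,\{s\tau_{ij}\}]$. The transfer function from $f$ to $u$ in (7) is $H(s)=E(s)T(s)^{-1}$, where $(E(s)x)_{ij}=e^{-s\tau_{ij}}x_j-x_i$.

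Suppose that (6) holds, and let $\Theta=\operatorname{diag}(e^{\mathrm i\theta_i}I_L)$. For $s=\lambda+\mathrm ik\omega$, with $\lambda\in\mathbb C$ and $k\in\mathbb Z$, substitution gives
$$T(s)=\Theta^k\,\mathcal T\big[s/K,\{\lambda\tau_{ij}+\mathrm ik\varphi_{ij}\}\big]\,\Theta^{-k}. \tag{8}$$
This conjugation preserves norms and diagonal blocks.

In the next two lemmas, the constants depend on the $M_i$ only through upper and lower bounds on their eigenvalues. The first uses the standard passivity identity for balanced delayed networks (cf. [16]).

**Lemma 3.** *Let $K\ge2$ and*
$$D(s)=\min\Big\{1,\ |s|/K+\max_{\mathcal C}\big|1-e^{-s\tau(\mathcal C)}\big|\Big\}.$$
*If $s\ne0$ and $\operatorname{Re}s\ge-cD(s)^2$, then $T(s)$ is invertible and $\|H(s)\|\le C/D(s)$.*

**Proof.** Let $f=T(s)x$, $u=E(s)x$ and $a=\operatorname{Re}s\ge-1$. Expanding $|u_{ij}+x_i|^2=e^{-2a\tau_{ij}}|x_j|^2$ and using the balance of the weights, we get
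$$2\operatorname{Re}x^*f=\frac{2a}{K}\sum_ix_i^*M_ix_i+\sum_{i,j}w_{ij}|u_{ij}|^2+\sum_{i,j}w_{ij}\big(1-e^{-2a\tau_{ij}}\big)|x_j|^2.$$
With $a_-=\max(-a,0)$, it follows that
$$|u|^2\le C\big(|x||f|+a_-|x|^2\big). \tag{9}$$

Iterating $x_i=e^{-s\tau_{ij}}x_j-u_{ij}$ along paths gives $|x|\le C(|x_k|+|u|)$ for every node $k$. Iterating it around a cycle $\mathcal C$ through $k$ gives $|1-e^{-s\tau(\mathcal C)}|\,|x_k|\le C|u|$. The equation $T(s)x=f$ gives $|s||x|/K\le C(|u|+|f|)$. Together, these yield
$$D(s)|x|\le C(|u|+|f|). \tag{10}$$

Substitute (10) into (9). If $a_-/D(s)^2$ is small enough, the term in $|u|^2$ on the right can be absorbed, and we obtain $|u|\le C|f|/D(s)$. By (10), $f=0$ then forces $x=0$. ∎

**Lemma 4.** *Let $U=\mathbf 1_N\otimes I_L$ and $r=|\mu|+\max|\zeta_{ij}|$. For $r\le c$ there is an analytic $L\times L$ matrix*
$$S[\mu,\zeta]=\mu\bar M+\Big(\sum_{i,j}w_{ij}\zeta_{ij}\Big)I+O(r^2)$$
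*such that $\mathcal T$ is invertible if and only if $S$ is. In that case,*
$$\mathcal T^{-1}=\big(U+O(r)\big)S^{-1}\big(U^T+O(r)\big)+O(1). \tag{11}$$

**Proof.** Let the columns of $V$ be a real orthonormal basis of the orthogonal complement of the range of $U$. Denote the blocks of $[U\ V]^T\mathcal T[U\ V]$ by $\mathcal T_{11},\mathcal T_{12},\mathcal T_{21},\mathcal T_{22}$.

By balance, $\mathcal T[0,0]U=0$ and $U^T\mathcal T[0,0]=0$, so $\mathcal T_{12}$ and $\mathcal T_{21}$ are $O(r)$. The real quadratic form of $\mathcal T[0,0]$ is $\frac12\sum w_{ij}|x_j-x_i|^2$, which is positive definite on the range of $V$. Hence $\mathcal T_{22}^{-1}=O(1)$. Finally, $\mathcal T_{11}=\mu\bar M+\sum w_{ij}(1-e^{-\zeta_{ij}})I$.

Take $S=\mathcal T_{11}-\mathcal T_{12}\mathcal T_{22}^{-1}\mathcal T_{21}$. Block inversion gives
$$\mathcal T^{-1}=(U-V\mathcal T_{22}^{-1}\mathcal T_{21})S^{-1}(U^T-\mathcal T_{12}\mathcal T_{22}^{-1}V^T)+V\mathcal T_{22}^{-1}V^T.\qquad∎$$

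**Lemma 5.** *Let $K\ge2$ and $\kappa_0=c\rho_1^2$. In the half-plane $\operatorname{Re}s\ge-\kappa_0$, the matrix $T(s)$ is invertible for $s\ne0$. Moreover, $H$ extends analytically to $s=0$, and $\|H(s)\|\le C/\rho_1$ throughout this half-plane.*

**Proof.** Near zero, Lemma 4 gives $S=s(\bar M/K+\bar\tau I)+O(|s|^2)$. Thus $\|S^{-1}\|\le C/|s|$ for $0<|s|\le r_0$, with $r_0$ independent of $K$. Since $E(s)U=O(|s|)$, (11) shows that $H=O(1)$ there, and the singularity is removable.

Now let $|s|\ge r_0$ and $\operatorname{Re}s\ge-1$, and let $\ell$ be the largest cycle delay. If $|\operatorname{Im}s|\le\pi/\ell$, then $|1-e^{-s\ell}|\ge c$. Otherwise we use Lemma 1 ii) together with
$$\max_{\mathcal C}|1-e^{-s\tau(\mathcal C)}|\ge\delta(\operatorname{Im}s)/\pi.$$
This inequality holds because the distance from 1 to a ray from the origin at angle $\phi\in[0,\pi]$ is at least $\phi/\pi$. In both cases $D(s)\ge c\rho_1$, and Lemma 3 applies. ∎

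## Appendix C. Proof of Theorems 1 and 2

The second statement of Theorem 1 follows from Theorem 2 and Lemma 1 i). We prove the two stability statements first, and then construct the divergent solution.

### C.1 Sufficiency

#### C.1.1 Commuting matrices

We recall the classical contraction argument (cf. [3]–[5]). In this paragraph only, constants may depend on $K$ and on the depth $\varepsilon<1$. In a common eigenbasis of the $Q_i$, each coordinate obeys
$$\dot x_i=g_i+\sum_jb_{ij}(t)\big(x_j(t-\tau_{ij})-x_i\big),$$
where $b_{ij}\ge b_->0$ on the links and $\sum_jb_{ij}\le b_+$. This system preserves order. Let $\operatorname{osc}(t)$ be the diameter of the set of values taken by all nodes on $[t-\tau,t]$, and put $t_1=N(\tau+1)$.

Suppose that $g=0$ and that these values lie in $[0,1]$. They then remain in $[0,1]$. Replacing $x$ by $1-x$ if necessary, we may assume $x_1(t)\ge1/2$. On each link,
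$$\dot x_i\ge-b_+x_i+b_-x_j(\cdot-\tau_{ij}).$$
By induction on $k$, a node reached from node 1 through $k$ links is bounded below by a positive constant on $[t+k(\tau+1),t+t_1]$. By linearity and comparison, for general $g$,
$$\operatorname{osc}(t+t_1)\le(1-c)\operatorname{osc}(t)+2t_1|g|.$$
Hence $\operatorname{osc}$ is bounded, and so is $\dot x$. ∎

#### C.1.2 Fading below the first minimum

The function $x_i^\star=v^\star t+x_i^0$ solves (1) with $\xi\equiv0$ provided that
$$\sum_jw_{ij}(x_i^0-x_j^0)=K^{-1}M_i(g_i-v^\star)-\sum_jw_{ij}\tau_{ij}v^\star.$$
By (2), the right-hand sides sum to zero and are $O(|g|/K)$. So a solution $x^0=O(|g|/K)$ exists, and the constant link differences of $x^\star$ satisfy $|u^\star|\le C|g|/K$.

Let $x$ solve (1), and put $\Psi=\chi\cdot(x-x^\star)$, where $\chi$ is smooth, vanishes for $t\le0$ and equals one for $t\ge1$. Let $\tilde u$ be the link differences of $\Psi$. Then $\Psi$ solves (7) with zero initial data and a locally bounded input $f$. For $t\ge1+\tau$, this input is
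$$f_i=\sum_jw_{ij}\xi_{ij}(\tilde u_{ij}+u^\star_{ij}).$$

Truncate $f$ at time $t$. By causality, Lemma 5 and the Paley–Wiener theorem, for $b\in\{0,\kappa_0\}$,
$$\int_0^te^{2bt'}|\tilde u|^2dt'\le\frac{C}{\rho_1^2}\int_0^te^{2bt'}|f|^2dt'.$$
If $\varepsilon\le c\rho_1$, the term in $\tilde u$ on the right can be absorbed. This leaves
$$\int_0^te^{2bt'}|\tilde u|^2dt'\le C_x+|u^\star|^2\int_0^te^{2bt'}dt', \tag{12}$$
where $C_x$ may depend on the solution and on $K$, but not on $t$.

Take $b=\kappa_0$. Then $\int_{t-1}^t|\tilde u|^2$ is bounded, and it decays exponentially if $g=0$. By (7), the same holds with $\dot\Psi$ in place of $\tilde u$, and hence with the derivative of $\tilde u$. Therefore $\tilde u$ is bounded pointwise, with exponential decay if $g=0$. By (7) again, so is $\dot\Psi$. The difference of two solutions is a solution with $g=0$, which proves the first two assertions.

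Take $b=0$ in (12). It gives $\limsup_t t^{-1}\int_0^t|f|\le C\varepsilon|g|/K$. Summing (7) over $i$, using balance and integrating, we find
$$K^{-1}\sum_iM_i\Psi_i(t)+\sum_{i,j}w_{ij}\int_{t-\tau_{ij}}^t\Psi_j\,dt'=\int_0^t\sum_if_i\,dt'.$$
Since $\tilde u$ and $\dot\Psi$ are bounded, the left side differs from $(\bar M/K+\bar\tau I)\Psi_k(t)$ by a bounded function, for each node $k$. Dividing by $t$ proves (4). ∎

### C.2 Necessity

Assume that the $Q_i$ do not all commute, and let $g=0$. Fix a frequency $\omega'\ge2\pi/\ell_1$ such that
$$\delta(\omega')\le h\triangleq\omega'/K. \tag{13}$$
Note that $1/K\le Ch$. The construction uses two parameters $\sigma\in(0,1]$ and $\eta>0$, subject to
$$\eta\le\eta_0,\qquad\vartheta\triangleq\frac h{\sigma\eta}\le\eta_0, \tag{14}$$
where $\eta_0\le1/2$ is a sufficiently small constant. In particular, $h\le h/\sigma\le\eta_0^2$. All estimates below are uniform in $h$, $\sigma$, $\eta$ and $K$. The parameters are chosen in Step 5.

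**Step 1. Choice of two modes.** There are two cases.

*Case A: some $M_p$ does not commute with $\bar M$.* Put $\sigma=1$, $\beta_0=0$ and $B=\bar M$.

*Case B: every $M_i$ commutes with $\bar M$.* The eigenspaces of $\bar M$ are then invariant under all the $M_i$. On one of them, with eigenvalue $\beta_0$, two matrices $M_p$ and $M_{p'}$ fail to commute. Restrict the system to this eigenspace, and put $B=M_{p'}$. Apply the constant fading $\xi_{p'j}=-\sigma/(1+\sigma)$. This is equivalent to replacing $M_{p'}$ by $(1+\sigma)M_{p'}$, and we make that replacement in $T$ and $\bar M$. Lemmas 3 and 4 hold uniformly in $\sigma$.

In both cases we now have
$$\bar M=\beta_0I+\sigma B,\qquad BM_p\ne M_pB,$$
with $B$ and $M_p$ independent of $\sigma$. So $B$ has distinct eigenvalues $\beta_1,\beta_2$ whose spectral projections satisfy
$$X\triangleq P_1M_pP_2\ne0.$$
Choose an integer $n\ge1$ so large that no eigenvalue of $B$ is closer than $\beta_1$ to $\beta\triangleq(n\beta_1+\beta_2)/(n+1)$. Set
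$$\Delta=n(\beta_1-\beta)=\beta-\beta_2\neq0,\qquad\mathcal K=-1+(n+1)\mathbb Z,\qquad R_k=k(B-\beta I)-\Delta I.$$
Then $R_n=n(B-\beta_1I)$ and $R_{-1}=-(B-\beta_2I)$. We call $k=n$ and $k=-1$ the *resonant* indices.

Every other $k\in\mathcal K$ has $|k|\ge n+2$. The eigenvalues of $B-\beta I$ have modulus at least $|\Delta|/n$, so those of $R_k$ have modulus at least $(|k|/n-1)|\Delta|$. Hence
$$\|R_k^{-1}\|\le C/|k|,\qquad k\in\mathcal K\setminus\{n,-1\}. \tag{15}$$

**Step 2. Tuning of the ripple.** Apply Lemma 2 to $\omega'$, obtaining phases $\varphi'_{ij}=O(h)$. Define
$$\omega=\omega'-\frac{h(\beta_0+\sigma\beta)+\sum w_{ij}\varphi'_{ij}}{\bar\tau},\qquad\varphi_{ij}=\varphi'_{ij}+(\omega-\omega')\tau_{ij}.$$
Then (6) holds for $\omega$ and $\varphi$, with the same $\theta_i$. Moreover,
$$\omega=\omega'+O(h),\qquad\varphi_{ij}=O(h),\qquad\sum w_{ij}\varphi_{ij}=-h(\beta_0+\sigma\beta). \tag{16}$$
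On all links entering $p$, apply the fading
$$\xi(t)=2\eta\sigma\cos\Omega t,\qquad\Omega=(n+1)\omega.$$

The function $F_0(z)=\det(I-nz^{-2}X^TX)$ vanishes at $z_0=\sqrt n\,\|X\|>0$. Fix a closed disc $\mathcal D$ centered at $z_0$, of radius at most $z_0/2$, whose boundary contains no zero of $F_0$. For $z\in\mathcal D$ and $k\in\mathcal K$, put
$$\lambda=\frac{h\sigma}{\bar\tau}(\eta z-\mathrm i\Delta),\qquad s_k=\lambda+\mathrm ik\omega.$$
Since $\operatorname{Re}s_k>0$, each $T(s_k)$ is invertible by Lemma 3. Since $1/K\le Ch$ and $k\neq0$,
$$s_k/K=\mathrm ikh+O(|k|h^2). \tag{17}$$

We look for a solution $x(t)=\sum_{k\in\mathcal K}x^{(k)}e^{s_kt}$. The input of (7) is zero except at node $p$, where it equals $\xi y$, with
$$y(t)=\sum_jw_{pj}u_{pj}(t)=\sum_{k\in\mathcal K}y_ke^{s_kt}.$$
By the $p$-th equation of (7), the transfer matrix from this input to $y$, evaluated at $s_k$, is
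$$G_k=K^{-1}s_kM_p[T(s_k)^{-1}]_{pp}-I.$$
Since $y$ is a fixed combination of link differences, $\|G_k\|\le C\|H(s_k)\|$. The problem thus reduces to finding a nonzero, decaying solution of
$$y_k=\eta\sigma G_k\,(y_{k-n-1}+y_{k+n+1}),\qquad k\in\mathcal K. \tag{18}$$

**Step 3. Estimates for all harmonics.** We claim that, uniformly on $\mathcal D$,
$$\eta\sigma G_k=O(\eta),\qquad k\in\mathcal K\setminus\{n,-1\}, \tag{19}$$
$$\eta\sigma G_n=\frac{\mathrm in}{z}M_pP_1+O(\eta+\vartheta),\qquad\eta\sigma G_{-1}=-\frac{\mathrm i}{z}M_pP_2+O(\eta+\vartheta). \tag{20}$$

Let $c_1$ be a small constant, fixed before $\eta_0$. If $|k|h>c_1\sigma$, then (17) gives $D(s_k)\ge c\sigma$. Lemma 3 gives $\|G_k\|\le C/\sigma$, which is (19).

If $|k|h\le c_1\sigma$, we apply (8) and Lemma 4, with $r=O(|k|h)$. By (16) and (17), the reduced matrix is
$$\begin{aligned}S_k&=\mathrm ikh(\beta_0I+\sigma B)+\big(\lambda\bar\tau-\mathrm ikh(\beta_0+\sigma\beta)\big)I+O(k^2h^2)\\&=h\sigma\big[\mathrm iR_k+\eta zI+O(k^2h/\sigma)\big].\end{aligned} \tag{21}$$
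The error in the bracket is at most $Cc_1|k|$. For nonresonant $k$ and small $c_1$ and $\eta_0$, (15) yields $\|S_k^{-1}\|\le C/(|k|h\sigma)$. By (11) and (17), we again have $\|G_k\|\le C/\sigma$. This proves (19).

The resonant indices satisfy $|k|h\le n\eta_0^2\sigma\le c_1\sigma$, so (21) applies to them. Let $P$ be the orthogonal projection onto $\ker R_k$, that is, $P_1$ for $k=n$ and $P_2$ for $k=-1$. The spectral theorem gives
$$\eta(\mathrm iR_k+\eta zI)^{-1}=P/z+O(\eta).$$
The error in the bracket of (21) is now $O(\eta\vartheta)$. A Neumann series therefore gives $h\sigma\eta S_k^{-1}=P/z+O(\eta+\vartheta)$. Since $h\le\vartheta$, (8) and (11) give the same expansion for $h\sigma\eta[T(s_k)^{-1}]_{pp}$. Together with (17), this proves (20).

**Step 4. Existence of a growing solution.** Write (18) as $y=\mathcal A(z)y$ in the Banach space with norm $\sup_k2^{|k|}|y_k|$. Shifts by $n+1$ are bounded on this space. Split $y$ into its resonant part $y_{\mathrm R}=(y_n,y_{-1})$ and the remainder $y_{\mathrm N}$.

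By (19), the blocks $\mathcal A_{\mathrm{NN}}$ and $\mathcal A_{\mathrm{NR}}$ are $O(\eta)$. By (20), $\mathcal A_{\mathrm{RN}}=O(1)$. The nonresonant equations are thus solved by
$$y_{\mathrm N}=(I-\mathcal A_{\mathrm{NN}})^{-1}\mathcal A_{\mathrm{NR}}\,y_{\mathrm R}.$$
The resonant equations become $Z(z)y_{\mathrm R}=0$, where
$$Z(z)=\begin{pmatrix}I&-\mathrm inM_pP_1/z\\ \mathrm iM_pP_2/z&I\end{pmatrix}+O(\eta+\vartheta).$$
The matrix $Z$ is a uniformly convergent series of finite products of the $G_k$. It is therefore continuous on $\mathcal D$ and analytic in its interior.

Using $P_2^2=P_2$ and $\det(I-YY')=\det(I-Y'Y)$, we find that the displayed block matrix has determinant
$$\det(I-nz^{-2}M_pP_1M_pP_2)=\det(I-nz^{-2}P_2M_pP_1M_pP_2)=F_0(z).$$
For small $\eta_0$, Rouché's theorem gives a zero of $\det Z$ inside $\mathcal D$. At this zero, (18) has a nonzero solution with $|y_k|=O(2^{-|k|})$.

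Let $f^{(k)}$ equal $\eta\sigma(y_{k-n-1}+y_{k+n+1})$ at node $p$ and zero elsewhere, and put $x^{(k)}=T(s_k)^{-1}f^{(k)}$. Since $T(s_k)^{-1}\to0$ as $|k|\to\infty$, the series for $x(t)$ converges together with its derivatives. By (18), it is a nonzero complex solution of (1).

Its derivative is $e^{\lambda t}$ times a periodic function, which is nonzero because no $s_k$ vanishes. The real or the imaginary part of $x$ is thus a real solution with
$$\limsup_{t\to\infty}t^{-1}\log|\dot x(t)|=\operatorname{Re}\lambda\ge\frac{z_0}{2\bar\tau}\,h\sigma\eta. \tag{22}$$

**Step 5. Choice of the parameters.** Let $C\rho_m\le\varepsilon\le\eta_0$. By Lemma 1 iii), some $\omega'$ satisfies (13) with $\eta_0^2\varepsilon/2\le h\le\eta_0^2\varepsilon$. In Case A, take $\eta=\varepsilon/2$. In Case B, take $\sigma=\varepsilon$ and $\eta=\eta_0$.

In both cases (14) holds, the depth is at most $\varepsilon$, and $\sigma\eta\asymp h\asymp\varepsilon$. Thus $\Omega\asymp K\varepsilon$, and the exponent in (22) is at least $c\varepsilon^2$. ∎

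## Appendix D. Proof of Theorem 3

The lower bound is contained in Lemma 5. For the upper bound, use Lemma 1 ii) to choose $\omega\ge2\pi/\ell_1$ with $\delta(\omega)+\omega/K\le C\rho_1$, and take $\varphi$ from Lemma 2. By (8) and Lemma 4, for small $\lambda$ the matrix $T(\lambda+\mathrm i\omega)$ is singular exactly when the reduced matrix $S(\lambda)$ is. Here $S(\lambda)=S_0(\lambda)+O\big((\rho_1+|\lambda|)^2\big)$, with
$$S_0(\lambda)=\lambda\Big(\bar\tau I+\frac{\bar M}K\Big)+\mathrm i\Big(\frac\omega K\bar M+\sum w_{ij}\varphi_{ij}\,I\Big).$$
In an orthonormal eigenbasis of $\bar M$, the matrix $S_0$ is diagonal with entries $b_l(\lambda-\lambda_l)$. We have $b_l\ge\bar\tau$, and the $\lambda_l$ are purely imaginary and $O(\rho_1)$.

Consider the union of the discs of radius $A\rho_1^2$ centered at the $\lambda_l$. Once $K$ is so large that $A\rho_1\le1$, on the boundary of this union we have
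$$\|S-S_0\|\le C\rho_1^2,\qquad\|S_0^{-1}\|\le(\bar\tau A\rho_1^2)^{-1},$$
with $C$ independent of $A$. Fix $A>C/\bar\tau$. Every convex combination of $S_0$ and $S$ is then invertible on the boundary, so the argument principle gives a zero of $\det S$ inside.

The corresponding root $s=\mathrm i\omega+O(\rho_1)$ is nonzero for large $K$, and $\operatorname{Re}s\ge-A\rho_1^2$. The last assertion of the theorem follows from $\rho_1\le K^{-1/m}$. ∎

## Appendix E. Proof of the Corollaries

### E.1 Corollary 1

If $m=1$, then $\rho_1=1/K$. Let $m\ge2$, and suppose that for some $\nu>0$
$$\max_l\operatorname{dist}(q\alpha_l,\mathbb Z)\ge c_\nu q^{-\nu}\qquad\text{for all integers }q\ge1. \tag{23}$$
A shortest lattice vector has $q_1\ne0$. Together with Lemma 1 i), this gives
$$\rho_1\ge\min_{q\ge1}\max\{q/K,\ c_\nu q^{-\nu}\}\ge c'_\nu K^{-\nu/(1+\nu)},\qquad\rho_m\le\frac1{K\rho_1^{m-1}}.$$
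If (23) holds with $\nu=1/(m-1)$, both minima have order $K^{-1/m}$. If it holds for every $\nu>1/(m-1)$, both are $K^{-1/m+o(1)}$. By Theorems 1 and 3, this proves item 1 and reduces the other items to (23). We use two published results.

- **Schmidt [19].** If $1,\alpha_2,\dots,\alpha_m$ are real algebraic numbers, linearly independent over $\mathbb Q$, then (23) holds for every $\nu>1/(m-1)$.
- **Kleinbock and Margulis [20].** If $1,\alpha_2(\cdot),\dots,\alpha_m(\cdot)$ are real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb R$, then at almost every point (23) holds for every $\nu>1/(m-1)$.

The first result proves item 2.

For item 3, regard the distances $d_{ij}$, $i<j$, as analytic functions on the connected set of placements with distinct points. They are linearly independent over $\mathbb R$. Indeed, a linear relation extends by continuity to all placements. Near a placement where only sensors $i$ and $j$ coincide, $d_{ij}$ is the only nondifferentiable term, so its coefficient vanishes.

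Choose a basis $\ell_1(\cdot),\dots,\ell_m(\cdot)$ of the group generated by the cycle delays, viewed as functions of the placement. Their coefficient vectors with respect to the scaled distances are independent integer vectors. Hence the functions $\ell_l$ are linearly independent over $\mathbb R$.

A nonzero analytic function vanishes only on a null set. So the values of the $\ell_l$ are rationally independent almost everywhere, and there they form a basis as in Section 2.3, up to the sign of $\ell_1$. If $m=1$, item 1 applies. Otherwise, apply [20] to the ratios $\ell_l/\ell_1$ on countably many balls covering the set $\{\ell_1\ne0\}$.

When all links are bidirectional, each $2\tau_{ij}$ is a cycle delay, so $m$ is the number of linked pairs. ∎

### E.2 Corollary 2

Take the solution $x$ of Theorem 2 with $\varepsilon=C\rho_m$ and $\xi_{pj}(t)=\varepsilon\cos\Omega t$, where $\Omega\asymp K\varepsilon$. Let $\psi(t)=t+(\varepsilon/\Omega)\sin\Omega t$. Replace $x_p$ by $x_p\circ\psi^{-1}$, and leave the other states unchanged.

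Since $\dot\psi=1+\xi_{pj}$, the chain rule shows that the new functions solve (1) with $\xi\equiv0$ and with the delays
$$\tau_{pj}(t)=\tau_{pj}+t-\psi^{-1}(t),\qquad\tau_{ip}(t)=t-\psi(t-\tau_{ip}).$$
These delays are smooth and periodic. They differ from their nominal values by at most $\varepsilon/\Omega\le C/K$, so they are positive for large $K$. Their derivatives are $O(\varepsilon)$. The growth exponent is unchanged, because $\psi(t)-t$ is bounded. ∎

## References

[1] G. Scutari, S. Barbarossa, and L. Pescosolido, "Distributed decision through self-synchronizing sensor networks in the presence of propagation delays and asymmetric channels," *IEEE Trans. Signal Process.*, vol. 56, 2008; arXiv:0709.2410.

[2] G. Scutari and S. Barbarossa, "Distributed consensus over wireless sensor networks affected by multipath fading," arXiv:0804.0506, 2008.

[3] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE CDC*, 2004.

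[4] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Consensus in multi-agent systems with coupling delays and switching topology," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714, 2020.

[6] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[7] M. H. Trinh, D. V. Vu, Q. V. Tran, and H.-S. Ahn, "Matrix-scaled consensus," arXiv:2204.10723, 2022.

[8] M. H. Trinh, H. H. Vu, N.-M. Le-Phan, and Q. N. Nguyen, "Matrix-scaled consensus over undirected networks," arXiv:2303.14751, 2023.

[9] F. Baumann, I. M. Sokolov, and M. Tyloo, "Periodic coupling inhibits second-order consensus on networks," arXiv:2008.08163, 2020.

[10] K. Chikmagalur and B. Bamieh, "Parametric resonance in networked oscillators," arXiv:2406.11117, 2024.

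[11] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*, Wiley, 1975.

[12] L. Lücken, J. P. Pade, and K. Knauer, "Classification of coupled dynamical systems with multiple delays: Finding the minimal number of delays," arXiv:1301.2051, 2013.

[13] M. Lichtner, M. Wolfrum, and S. Yanchuk, "The spectrum of delay differential equations with large delay," *SIAM J. Math. Anal.*, vol. 43, 2011.

[14] C. E. Avellar and J. K. Hale, "On the zeros of exponential polynomials," *J. Math. Anal. Appl.*, vol. 73, 1980.

[15] J.-B. Boyer, "The speed of convergence in the renewal theorem," arXiv:1506.07625, 2015.

[16] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*, Springer, 2006.

[17] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," *Proc. IPSN*, 2005.

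[18] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.

[19] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, 1970.

[20] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.
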